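\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}

\title{Quasi-Concavity and Convexity of Optimal Actions:\\ A Short Proof and a Correction for Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a decision problem with finitely many states, a compact set of real actions, and continuous payoffs. Suppose that every action is uniquely optimal under some belief, and that the set of optimal actions is convex under every belief. We prove in one paragraph that the expected payoff is then quasi-concave under every belief. This gives Chen's (2026) theorem for finite action spaces, and Chen's theorem for intervals when optimal actions are unique. For intervals with ties, that theorem is false as stated. We give counterexamples and identify the missing condition.
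\end{abstract}

This note gives a short proof of the main result of Chen (2026), which derives quasi-concavity of a decision problem from convexity of its sets of optimal actions. Chen treats two cases by separate arguments: a finite action space in which each action is uniquely optimal under some belief, and an interval in which each endpoint is optimal under some belief. We prove the finite case in full (Proposition~\ref{prop:finite}). The interval case with unique optimal actions, which is the one Chen proves in detail, follows in three lines (Proposition~\ref{prop:interval}). The only tool is the intermediate value theorem.

Chen's statement for intervals also allows ties, and in that generality it is false (Example~\ref{ex:dup}). It becomes true if each endpoint is uniquely optimal under some belief and no two actions have the same payoffs in every state (Proposition~\ref{prop:dup}). We also show exactly what must be added to Chen's original hypotheses (Proposition~\ref{prop:exact}). Chen's second result, on local single crossing, already has a short proof and is not revisited.

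\section{Basic Setting}

There are finitely many states $\theta_0,\ldots,\theta_n$, and $\Delta$ is the simplex of beliefs over them. A \emph{decision problem} $\{A,u\}$ has a nonempty compact action space $A\subset\mathbb{R}$ and payoffs $u(a,\theta_i)$ that are continuous in $a$. This includes both of Chen's settings, and differentiability is not needed. Write
\[
u(a,\bp):=\sum_{i=0}^n p_i\,u(a,\theta_i),\qquad A^*(\bp):=\operatorname*{arg\,max}_{a\in A}u(a,\bp).
\]
A subset of $A$ is \emph{convex} if it contains every action lying between two of its elements. We say that $a$ \emph{beats} $b$ at $\bp$ if $u(a,\bp)>u(b,\bp)$.

\begin{definition}
The problem $\{A,u\}$ is \emph{quasi-concave (QCC)} if $u(\cdot,\bp)$ is quasi-concave for every $\bp\in\Delta$. Equivalently, there are no actions $a<b<c$ such that $a$ and $c$ both beat $b$ at the same belief.
\end{definition}

QCC implies that every $A^*(\bp)$ is convex, since a non-optimal action between two optimal ones is beaten by both. The question is when the converse holds.

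\section{From Convexity to Quasi-concavity}

For an action $b$, compare the best payoffs available on its two sides:
\[
f_b(\bp):=\max_{x\in A,\ x\le b}u(x,\bp)\;-\max_{x\in A,\ x\ge b}u(x,\bp).
\]
Since $u$ is bounded, both maxima are Lipschitz in $\bp$, so $f_b$ is continuous. The larger of the two is the optimal payoff. Thus $f_b(\bp)\ge0$ exactly when some optimal action is at most $b$, and $f_b(\bp)\le0$ exactly when some optimal action is at least $b$. In particular, when $A^*(\bp)$ is convex,
\begin{equation}
\label{eq:zero}
f_b(\bp)=0\quad\Longrightarrow\quad b\in A^*(\bp).
\end{equation}

\subsection{Finite Action Space}

Chen's hypothesis in the finite case is that
\begin{equation}
\label{eq:unique}
\text{for each } a\in A \text{ there is a belief } \bp(a) \text{ with } A^*(\bp(a))=\{a\}.
\end{equation}
The following is Chen's Proposition~1. The proof does not use finiteness, so we state it for any compact $A$.

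\begin{proposition}
\label{prop:finite}
Suppose \eqref{eq:unique} holds and $A^*(\bp)$ is convex for every $\bp\in\Delta$. Then $\{A,u\}$ is QCC.
\end{proposition}

\begin{proof}
Let $a<b$, and let $D$ be the set of beliefs at which $a$ beats $b$. This set is convex, and by \eqref{eq:zero} it contains no zero of $f_b$. By the intermediate value theorem, $f_b$ has constant sign on $D$. The sign is positive, because $\bp(a)\in D$ and $f_b(\bp(a))\ge0$. So $f_b>0$ wherever a lower action beats $b$. Symmetrically, $f_b<0$ wherever a higher action beats $b$. The two cannot happen at the same belief.
\end{proof}

\subsection{Continuous Action Space}

From now on, let $A=[\ua,\oa]$. Chen's hypothesis in this case is that
\begin{equation}
\label{eq:ends}
\text{there are beliefs } \underline{\bp},\overline{\bp} \text{ with } \ua\in A^*(\underline{\bp}) \text{ and } \oa\in A^*(\overline{\bp}).
\end{equation}

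\begin{proposition}
\label{prop:interval}
Suppose \eqref{eq:ends} holds and $A^*(\bp)$ is a singleton for every $\bp\in\Delta$. Then $\{A,u\}$ is QCC.
\end{proposition}

\begin{proof}
For each $b\in A$ we have $f_b(\underline{\bp})\ge0\ge f_b(\overline{\bp})$, so $f_b$ vanishes at some belief. By \eqref{eq:zero}, $b$ is optimal there, hence uniquely optimal. Thus \eqref{eq:unique} holds, and Proposition~\ref{prop:finite} applies.
\end{proof}

This completes the proof of the two cases that Chen works out in detail.

\subsection{Continuous Action Space with Ties}

Chen's Proposition~2 asserts that, for differentiable payoffs, ``singleton'' can be replaced by ``convex'' in Proposition~\ref{prop:interval}. Two examples show that it cannot. In both, $A=[-2,2]$ and $g(a):=a^3-a$. On $A$, the function $g$ is minimized only at $-2$ and maximized only at $2$. It is not quasi-concave, since $g(0)=g(1)=0>g(1/2)$.

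\begin{example}
\label{ex:dup}
Take two states, with payoffs $-g(a)$ and $g(a)$. Then $u(a,\bp)=(p_1-p_0)g(a)$, so $A^*(\bp)$ is $\{-2\}$, $A$, or $\{2\}$ according as $p_1<p_0$, $p_1=p_0$, or $p_1>p_0$. These sets are convex and \eqref{eq:ends} holds, but QCC fails at $p_1=1$.
\end{example}

\begin{example}
\label{ex:end}
Take three states, with payoffs $0$, $a$, and $g(a)$. Then $A^*(\bp)=A$ if $p_0=1$, and $A^*(\bp)=\{2\}$ otherwise. Again these sets are convex and \eqref{eq:ends} holds, but QCC fails at $p_2=1$.
\end{example}

Call two actions \emph{duplicates} if they have the same payoff in every state. In Example~\ref{ex:dup}, each endpoint is uniquely optimal under some belief, but $0$ and $1$ are duplicates. In Example~\ref{ex:end}, there are no duplicates, but the lower endpoint is never uniquely optimal. Condition \eqref{eq:unique} excludes both defects, and excluding them is enough.

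\begin{proposition}
\label{prop:dup}
Suppose each endpoint of $A$ is uniquely optimal under some belief. Then $\{A,u\}$ is QCC if and only if
\begin{enumerate}
\item[\textup{(i)}] $A^*(\bp)$ is convex for every $\bp\in\Delta$, and
\item[\textup{(ii)}] every action between two duplicates is a duplicate of them.
\end{enumerate}
In particular, if no two distinct actions are duplicates, then QCC is equivalent to \textup{(i)}.
\end{proposition}

\begin{proof}
For $c<\oa$, let $Q_c:=\{\bq\in\Delta\mid f_c(\bq)<0\}$, the set of beliefs at which all optimal actions exceed $c$. It is open in $\Delta$, and it is nonempty by the hypothesis on $\oa$. Since payoffs are affine in the belief, two actions that tie throughout $Q_c$ are duplicates.

Assume (i) and (ii), and suppose that $x$ and $y$ both beat $b$ at $\bp$, where $x<b<y$. Any optimal action at $\bp$ also beats $b$, so by symmetry we may take $x\in A^*(\bp)$. By continuity, there are $a\in(x,b)$ and $c\in(b,y)$ with
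\[
u(b,\bp)<u(a,\bp)=u(c,\bp)<u(x,\bp).
\]
Fix $\bq\in Q_c$. Both $f_a$ and $f_c$ are nonnegative at $\bp$ and negative at $\bq$. By \eqref{eq:zero}, the segment from $\bp$ to $\bq$ therefore contains a belief $\br$ at which $a$ is optimal and a belief $\bs$ at which $c$ is optimal. Neither belief is $\bp$. The affine function $L:=u(a,\cdot)-u(c,\cdot)$ vanishes at $\bp$, so $L(\br)$ and $L(\bs)$ are positive multiples of $L(\bq)$. As $L(\br)\ge0\ge L(\bs)$, we get $L(\bq)=0$. Hence $a$ and $c$ tie throughout $Q_c$ and are duplicates. Since they beat $b$ at $\bp$, this contradicts (ii).

Conversely, assume QCC, which gives (i). Let $a<b<c$, with $a$ and $c$ duplicates. Then $c$ is never uniquely optimal, so $c<\oa$. At any $\bq\in Q_c$ an optimal action lies above $c$, so quasi-concavity gives $u(a,\bq)\le u(b,\bq)\le u(c,\bq)=u(a,\bq)$. Hence $b$ and $c$ tie throughout $Q_c$ and are duplicates.
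\end{proof}

Under Chen's original hypotheses, with nothing added, quasi-concavity can fail only if it fails inside a set of tied optimal actions.

\begin{proposition}
\label{prop:exact}
Suppose \eqref{eq:ends} holds and $A^*(\bp)$ is convex for every $\bp\in\Delta$. Then $\{A,u\}$ is QCC if and only if $u(\cdot,\bp)$ is quasi-concave on $A^*(\bq)$ for all $\bp,\bq\in\Delta$.
\end{proposition}

\begin{proof}
Necessity is immediate. For sufficiency, suppose $a$ and $c$ both beat $b$ at $\bp$, where $a<b<c$. By \eqref{eq:zero} and symmetry, we may assume $f_b(\bp)>0$. By \eqref{eq:ends}, $f_c$ vanishes at some $\bq$, so $c\in A^*(\bq)$.

For $t\in[0,1)$, the action $c$ beats $b$ at $\br_t:=(1-t)\bp+t\bq$. So $f_b$ has no zero on this half-open segment and stays positive there. Choose $x_t\in A^*(\br_t)$ with $x_t\le b$. From $u(x_t,\br_t)\ge u(c,\br_t)$ and $u(x_t,\bq)\le u(c,\bq)$, we obtain $u(x_t,\bp)\ge u(c,\bp)$.

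Let $x$ be a limit point of $x_t$ as $t\to1$. By continuity, $x\le b$, $x\in A^*(\bq)$, and $u(x,\bp)\ge u(c,\bp)>u(b,\bp)$. Thus $x<b<c$ all lie in the convex set $A^*(\bq)$, and $u(\cdot,\bp)$ is not quasi-concave on it.
\end{proof}

\section{Relation to Order Sensitivity and Earlier Proofs}

In the literature on scoring rules, a score is \emph{order sensitive} if its expected value worsens as the report moves away from the optimal one. For a real-valued optimal report that is unique and continuous along segments of beliefs, order sensitivity is due to Nau (1985, Proposition~3), Lambert (2013, Proposition~2), and Bellini and Bignozzi (2015, Proposition~3.4). Fissler and Ziegel (2019, Propositions~2.2 and~2.5) give an account, and their two propositions already yield the conclusion of our Proposition~\ref{prop:interval}. That route obtains a continuous optimizer from Berge's maximum theorem, follows it along a segment of beliefs, and compares its values by a revealed-preference inequality. The idea of combining the connectedness of a segment with the linearity of expected payoffs comes from this literature, as does the inequality used in the proof of Proposition~\ref{prop:exact}.

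As Fissler and Ziegel point out, that route is unavailable for discrete actions, because a continuous optimizer would be constant. The finite case has instead been studied through the geometry of the regions on which each action is optimal; see Lambert (2013) and Finocchiaro, Frongillo, and Waggoner (2020). Chen (2026) shows by induction that the half-spaces comparing adjacent actions are nested. For general type spaces, Yang and Dworczak (2026) characterize a semi-strict form of quasi-concavity by a similar nesting condition. In the interval case, Chen uses a topological lemma to identify the boundary of the region $\{f_b>0\}$ with a first-order-condition hyperplane, and concludes with the mean value theorem and Darboux's theorem.

The simplification here is to track the sign of $f_b$ rather than the optimizer or the boundaries of these regions. The function $f_b$ is continuous even when the optimal action jumps or is not unique. One argument therefore covers both finite and continuous action spaces, with no maximum theorem, induction, or derivatives.

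\end{document}
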